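# Dimension-Dependent Limits of Prediction for Stochastic Time-Varying Optimization with Smoothly Moving Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression-based prediction-correction method tracks the solution of a stochastic time-varying optimization problem with error $O(h^{q/(2q+1)})$, where $h$ is the sampling period. Among its assumptions is a bound on the $q$-th derivative of the unknown solution. We determine how much of this rate survives when smoothness is assumed of the data instead. The loss is smooth and strongly convex, its gradient is Lipschitz in the data, and the decision dimension and condition number are fixed. The data move in $\mathbb R^{d_y}$, $d_y\ge2$, along paths whose first $q$ derivatives have bounded $p$-th moments. For integers $p,q\ge2$, we prove that the minimax tracking error is

$$\Theta\Big(h^{\frac q{2q+1}}+\min\Big\{h^{2/5},\ d_y^{\frac{p-2}{4p+2}}h^{\frac p{2p+1}}\Big\}\Big).$$

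Once $d_y\ge h^{-2/5}$, no method beats the order $h^{2/5}$, however large $q$ is and even if the derivatives are bounded almost surely. Methods that use the samples only through their loss functions cannot beat $h^{1/3}$. The upper bound comes from a multilevel regression of smoothed gradients, for which we do not claim computational efficiency.

## 1 Introduction

When a model is fitted to a population that changes over time, the best parameter changes too and has to be predicted from earlier samples. This leads to the problem

$$\min_{x\in\mathbb R^d}f(x;t):=\mathbb E_{y\sim\mathcal P(t)}[\ell(x;y)]+\psi(x),\tag{1}$$

in which one sample from the unknown distribution $\mathcal P(t)$ on $\mathbb R^{d_y}$ arrives every $h$ units of time.

If the solution $x^*(t)$ is Lipschitz, time-varying stochastic gradient descent (TVSGD) has tracking error $O(h^{1/3})$ [3]. Kamijima, Marumo and Takeda [6] introduced stochastic SHARP, which extrapolates past iterates by polynomial regression. Its error is $O(h^{q/(2q+1)})$ if $x^*$ has a bounded $q$-th derivative, the empirical minimizers are unbiased, and the correction step is accurate enough. The exponent tends to $1/2$ as $q$ grows.

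At first order, the assumption on $x^*$ follows from an assumption on the data. It suffices that $\nabla_x\ell$ be Lipschitz in $y$ and that $\mathcal P$ be Lipschitz in the Wasserstein-1 distance [6, Section 4], and the resulting bound does not involve $d_y$. One would like the same at higher order, so that smooth motion of every member of the population gives an error close to $h^{1/2}$.

We show that a dimension-free result of this kind holds at order two and at no higher order. The results below concern smooth, strongly convex losses whose gradients are Lipschitz in $y$, with $d_y\ge2$ and with $d$ and the condition number fixed.

- We construct data that move along $C^\infty$ paths, with any prescribed finite number of derivatives bounded by $1$, on which every method has worst-case error at least $\min\{d_y^{1/4}h^{1/2},h^{2/5}\}/250$ (Theorem 1). The method may know the loss, keep all samples, and use unlimited computation.
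- When the derivatives have bounded $p$-th moments for a finite integer $p$, we find the minimax error up to a factor independent of $h$ and $d_y$ (Theorems 1 and 2). For almost surely bounded derivatives, we find it up to a factor $h^{-o(1)}$; see Table 1.
- Methods that use $y_k$ only through the function $\ell(\cdot;y_k)$ have worst-case error $\Omega(h^{1/3})$ in this model (Proposition 3). They include stochastic SHARP with any fixed or learned coefficients.
- If $\nabla_x\ell$ has $\nu\ge2$ bounded derivatives in $y$ and $p,q\ge\nu$, the best dimension-free exponent is $\nu/(2\nu+1)$ (Corollary 2).

**Table 1.** Tracking errors. "Smooth paths" means Assumptions 1 and 2 with $p=\infty$ and $q\ge2$.

| Assumption | Method | Error |
|---|---|---|
| $x^*$ Lipschitz | TVSGD [3] | $O(h^{1/3})$ |
| $(x^*)^{(q)}$ bounded, no bias, accurate correction | Stochastic SHARP [6] | $O(h^{q/(2q+1)})$ |
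| Smooth paths | Any that uses only $\ell(\cdot;y_k)$ | $\Omega(h^{1/3})$ |
| Smooth paths, $d_y$ fixed | Best possible | $\Theta(h^{q/(2q+1)})$ |
| Smooth paths, $h^{-2/(2q+1)}\le d_y\le h^{-2/5}$ | Best possible | $d_y^{1/4}h^{1/2-o(1)}$ |
| Smooth paths, $d_y\ge h^{-2/5}$ | Best possible | $\Theta(h^{2/5})$ |

### 1.1 Related Work

**Lower Bounds in Time-Varying Optimization.** Besbes, Gur and Zeevi [2] bounded the regret from below under a variation budget. Madden, Becker and Dall'Anese [13] treated first-order methods with exact gradients. Sahu, Hogan and Wells [17] and Khodadadian [7] recently proved stochastic lower bounds under budgets on first differences. None of these bounds concerns higher-order smoothness of the data. The exponent $q/(2q+1)$ is classical in nonparametric regression [18, 19], and our proof of that term is the standard one.

**Smoothly Moving Populations.** Describing a curve of distributions by random smooth paths is standard for Wasserstein splines [1], and observing independent snapshots is standard in trajectory inference [12]. The closest statistical work we know is that of Kim [8]. For constant-velocity particles in a cube of fixed dimension $d_y\ge3$, under conditions on the density and the velocity field, the whole distribution can be predicted from $n$ samples at the minimax Wasserstein rate $n^{-1/d_y}$. That paper also uses density oscillations, to defeat estimators that pool snapshots. Our target is a minimizer, and our subject is the joint dependence on $h$ and $d_y$.

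**Smoothing of Lipschitz Functions.** Lipschitz functions on a Hilbert space can be uniformly approximated by functions with Lipschitz gradients [11]. In general, they cannot be so approximated by functions with uniformly continuous Hessians [15]. The exponent $2/5$ is a statistical counterpart of this fact, although our proof does not use [15]. Our upper bound combines Lasry–Lions regularization [11], Gaussian smoothing (see, e.g., [16]), and the telescoping idea of multilevel Monte Carlo [4]. Our lower bound borrows phase mixing from kinetic theory (see, e.g., [14]) and the integration by parts behind the van Trees inequality [5].

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of multilinear forms. The $j$-th derivative of $g$ is $D^jg$, and $\|V\|_{L^p}$ is the $L^p$ norm of the random variable $\|V\|$. We set $\mathbb N:=\{1,2,\dots\}$, $u_+:=\max\{u,0\}$, and $\operatorname{sinc}u:=(\sin u)/u$. Angles are taken modulo $2\pi$, and their densities are relative to the uniform probability measure.

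## 2 Problem Setting and Assumptions

Let $h\in(0,1]$ and $t_k:=kh$. The samples $y_k\sim\mathcal P(t_k)$, $k\ge0$, are independent. Put

$$G(x;t):=\mathbb E_{y\sim\mathcal P(t)}[\nabla_x\ell(x;y)],\qquad \hat x_k^*:=\operatorname*{argmin}_x\{\ell(x;y_k)+\psi(x)\}.$$

All constants except the condition number $\kappa\ge1$ are set to $1$.

**Assumption 1.**

- (a) For every $y$, the function $\ell(\cdot;y)$ is $1$-strongly convex and $\kappa$-smooth. The function $\psi$ is proper, closed and convex.
- (b) For every $x$, the map $\nabla_x\ell(x;\cdot)$ is $1$-Lipschitz.

**Assumption 2.** Let $q\in\mathbb N$ and $p\in\mathbb N\cup\{\infty\}$.

- (a) For all $x$, all $t\ge0$ and $y\sim\mathcal P(t)$, both $\ell(x;y)$ and $\nabla_x\ell(x;y)$ are integrable, and $\mathbb E\|\nabla_x\ell(x^*(t);y)-G(x^*(t);t)\|^2\le1$.
- (b) There is a random $C^q$ path $Y:[0,\infty)\to\mathbb R^{d_y}$ such that $Y(t)\sim\mathcal P(t)$ and $\|Y^{(j)}(t)\|_{L^p}\le1$ for all $t\ge0$ and $1\le j\le q$.

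Assumptions 1 and 2(a) follow [6]. Assumption 2(b) gives $\mathbb E\|Y(t)-Y(t')\|\le|t-t'|$, so it is a higher-order version of the Wasserstein condition used there. The paths themselves are not observed.

**Example 1 (Robust elastic net).** Let $H$ be the Huber function and let $\|A\|\le1$. The loss $\ell(x;y)=\sum_iH((Ax-y)_i)+\frac12\|x\|^2$ with $\psi=\|\cdot\|_1$ satisfies Assumption 1 with $\kappa=2$. Its gradient is in general not differentiable in $y$.

A *method* computes $\hat x_k$ measurably from $y_0,\dots,y_{k-1}$ and an independent random seed. It knows $\ell$, $\psi$ and all parameters. The minimax tracking error is

$$\mathcal E:=\sup_{\ell,\psi}\ \inf_{\text{methods}}\ \sup_{\mathcal P}\ \limsup_{k\to\infty}e_k,\qquad e_k:=\mathbb E\|\hat x_k-x^*(t_k)\|,$$

where the suprema are subject to Assumptions 1 and 2. In particular, the worst loss may depend on $h$ and $d_y$. With $K:=\min\{d_y,h^{-2/5}\}$, our rates are

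$$\rho_p:=K^{\frac{(p-2)_+}{4p+2}}h^{\frac p{2p+1}}\ \ (p<\infty),\qquad \rho_\infty:=K^{1/4}h^{1/2},\qquad \rho:=\max\big\{h^{\frac q{2q+1}},\rho_p\big\}.\tag{2}$$

For $2\le p\le\infty$ we have $\rho_p\le h^{2/5}$, with equality when $d_y\ge h^{-2/5}$. In all cases $\rho\le h^{1/3}$.

## 3 Lower Bounds on the Tracking Error

Every instance in this section has $\psi=0$ and the loss

$$\ell_g(x;y):=\tfrac12\big\|x-(g(y),0,\dots,0)^\top\big\|^2$$

for a $1$-Lipschitz function $g$. Assumption 1 then holds for every $\kappa\ge1$, and the first coordinate of $x^*(t)$ is $\mathbb E[g(Y(t))]$. Assumption 2(a) reduces to $\operatorname{Var}g(Y(t))\le1$.

### 3.1 Reduction to Testing

Since the error is a limit superior, we hide infinitely many signs in one data stream.

**Lemma 1.** Let $(Q_s)_{|s|\le1}$ be distributions with $\mathrm{KL}(Q_s\|Q_0)\le As^2$. Let $b:\mathbb R\to[-1,1]$ be supported in $(-T/2,T/2)$, where $T$ is a multiple of $h$. Suppose that $b(0)>0$ and

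$$A\sum_{i\ge1}b(-ih)^2\le\frac18.\tag{3}$$

For $\xi\in\{\pm1\}^{\mathbb N}$, put $s_\xi(t):=\sum_{j\ge1}\xi_jb(t-jT)$. Let the observations be independent, with law $Q_{s_\xi(t_k)}$ in round $k$. Then, for any randomized predictions $\hat s_k$ based on the rounds before $k$, some $\xi$ satisfies

$$\limsup_{k\to\infty}\mathbb E|\hat s_k-s_\xi(t_k)|\ge b(0)/2.$$

*Proof.* See Appendix A.1. ∎

The classical term follows at once.

**Proposition 1.** There is $c_q>0$, depending only on $q$, such that $\mathcal E\ge c_qh^{q/(2q+1)}$.

*Proof.* Fix a smooth function $\chi$ supported in $[-1,1]$ with $0\le\chi\le\chi(0)=1$. Choose $c\in(0,1/2]$ with $c|\chi^{(j)}|\le1$ for $j\le q$. Set $\tau=h^{1/(2q+1)}$ and $b(t)=c\tau^q\chi(t/\tau)$.

Let $g(y)$ be the first coordinate of $y$, and let $Y(t)=(Z+s_\xi(t),0,\dots,0)$ with $Z\sim\mathcal N(0,1)$. Assumption 2 holds with $p=\infty$, and hence for every $p$. We have $A=1/2$ and $\sum_{i\ge1}b(-ih)^2\le c^2\tau^{2q+1}/h\le1/4$. Lemma 1 gives the bound $c\tau^q/2$. ∎

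In this instance $\hat x_k^*$ is unbiased and $\|(x^*)^{(q)}\|\le1$. The exponent in [6] is therefore optimal under the assumptions made there.

### 3.2 A Population of Oscillators

In the main construction, a data point consists of $m$ angles, at most one of which moves. The speed therefore does not grow with $m$. On unit circles, a $1$-Lipschitz statistic can average a pattern of wavelength about $m^{-1/2}$ over the angles. Random speeds erase the pattern in the moving angle, except during a time of order $m^{-1/2}$. This creates a pulse of height about $1/m$ in $x^*$. A common random bias in the resting angles conceals its approach.

Fix $m,\lambda\in\mathbb N$ with $2m\le d_y$, and fix $R>0$. Regard $\mathbb C^m$ as a coordinate subspace of $\mathbb R^{d_y}$, and write

$$y(\vartheta):=R\,(e^{\mathrm i\vartheta_1},\dots,e^{\mathrm i\vartheta_m}).$$

For $|s|\le1$, let $Q_s$ be the law of $y(\vartheta)$ generated as follows.

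1. Draw $I$ uniformly from $\{1,\dots,m\}$. Independently, draw $U$ from the Lebesgue density $w(u)=\cos^2(\pi u/2)$ on $[-1,1]$.
2. Given $(I,U)$, draw the angles independently. The angle $\vartheta_I$ has density $1+s\cos\lambda\vartheta$, and each of the others has density $1+U\cos\lambda\vartheta$.

Under the density $1+u\cos\lambda\vartheta$, the mean of $\cos\lambda\vartheta$ is $u/2$. Since $\mathbb EU=0$,

$$\mathbb E_{Q_s}\Big[\frac1m\sum_{l=1}^m\cos\lambda\vartheta_l\Big]=\frac s{2m}.\tag{4}$$

The next lemma shows that the divergence between these laws is only of the order of the square of (4).

**Lemma 2.** $\mathrm{KL}(Q_s\|Q_0)\le2\pi^2s^2/m^2$.

*Proof.* Put $c_l:=\cos\lambda\vartheta_l$ and $\phi_u(\vartheta):=\prod_l(1+uc_l)$, which is a probability density for each $u\in[-1,1]$. Under $Q_s$, the angles have density

$$F_s=\frac1m\sum_{i=1}^m(1+sc_i)\int_{-1}^1w(u)\prod_{l\ne i}(1+uc_l)\,du.$$

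We have $\partial_u\phi_u=\sum_ic_i\prod_{l\ne i}(1+uc_l)$ and $w(\pm1)=0$. Integration by parts gives

$$F_s-F_0=\frac sm\int w\,\partial_u\phi_u\,du=-\frac sm\int w'\phi_u\,du.$$

Since $0\le1+uc_i\le2$, we also have $F_0\ge\frac12\int w\phi_u\,du>0$. By the Cauchy–Schwarz inequality,

$$\frac{(F_s-F_0)^2}{F_0}\le\frac{2s^2}{m^2}\int\frac{(w')^2}{w}\phi_u\,du.$$

Integrate over $\vartheta$ and use $\int(w')^2/w\,du=\pi^2$. This bounds the $\chi^2$ divergence, which dominates the KL divergence. ∎

We now make $s$ vary rapidly while all paths remain slow.

**Lemma 3.** Let $a\in(0,1]$ and $q\in\mathbb N$. There is a compactly supported function $b$ with $b(0)=a$ and

$$|b(t)|\le a\min\{1,3/(\lambda|t|)\}\tag{5}$$

that has the following property. For every sufficiently large $T$ and every $\xi$, there is a random $C^\infty$ path $Y$ with $Y(t)\sim Q_{s_\xi(t)}$ for all $t\ge0$. It satisfies $\|Y^{(j)}\|\le R$ for $1\le j\le q$, and it is constant with probability at least $1-a$.

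*Proof.* Choose a smooth odd function $\Lambda_0$ that is concave on $[0,\infty)$, satisfies $0\le\Lambda_0'\le1/2$, and equals $\pi$ on $[8,\infty)$. This is possible because $\pi<4$. For an integer $S\ge1$, set

$$\Lambda(t):=S\Lambda_0(t/S),\qquad b(t):=a\operatorname{sinc}(\lambda\Lambda(t)).$$

Since $\lambda S$ is an integer, $b$ vanishes for $|t|\ge8S$. For $|t|\le8S$, concavity gives $|\Lambda(t)|\ge\pi|t|/8\ge|t|/3$. This proves (5). Let $T>16S$.

We first construct a single moving angle $\Theta(t)$. On $[0,T/2]$ it is constant and uniformly distributed. Suppose that it has been defined up to time $jT-T/2$, and that its value $\Theta_-$ at that time is uniform. Given $\Theta_-$, draw $\omega$ with density

$$1+\xi_j\cos\lambda(\Theta_-+\pi S\omega)$$

relative to the uniform law on $[-1,1]$. This is a probability density because $\lambda S\in\mathbb N$. Set

$$\Theta(t):=\Theta_-+\omega\big(\pi S+\Lambda(t-jT)\big),\qquad|t-jT|\le T/2.$$

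The path is constant near both ends of this interval, so consecutive pieces join smoothly.

Rotations preserve the uniform law on the circle. Hence $(\Theta(t),\omega)$ has density $1+\xi_j\cos\lambda(\vartheta-\omega\Lambda(t-jT))$. Averaging over $\omega$ shows that $\Theta(t)$ has density

$$1+\xi_j\operatorname{sinc}(\lambda\Lambda(t-jT))\cos\lambda\vartheta.\tag{6}$$

At time $jT+T/2$ this density is uniform again, so the construction continues.

We have $|\Theta'|\le1/2$ and $|\Theta^{(l)}|=O_q(1/S)$ for $2\le l\le q$. For $1\le l\le q$, the $l$-th derivative of $e^{\mathrm i\Theta}$ is $(\mathrm i\Theta')^le^{\mathrm i\Theta}$ plus terms that each contain a higher derivative of $\Theta$. Its modulus is thus at most $1/2+O_q(1/S)$. Fix $S$ so that this is at most $1$.

Finally, independently of $\Theta$, draw $I$, $U$ and the angles $\vartheta_l$, $l\ne I$, as in the definition of $Q_s$, and keep them fixed. Using one independent coin, set $\vartheta_I(t)=\Theta(t)$ with probability $a$. Otherwise let $\vartheta_I$ be an independent uniform constant. By (6), $\vartheta_I(t)$ has density $1+s_\xi(t)\cos\lambda\vartheta$. The path $Y(t):=y(\vartheta(t))$ has the required properties. ∎

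**Proposition 2.** Suppose that $m^2\lambda h\le1$, put $a:=m\sqrt{\lambda h}/31$, and suppose that $a^{1/p}R\le1$, where $1/\infty:=0$. Let $g$ be $1$-Lipschitz and satisfy

$$g(y(\vartheta))=\frac cm\sum_{l=1}^m\cos\lambda\vartheta_l$$

for some $c\in(0,1]$. Then, for the loss $\ell_g$ and any method, some $\mathcal P$ satisfying Assumption 2 has

$$\limsup_{k\to\infty}e_k\ge c\sqrt{\lambda h}/124.$$

*Proof.* Use the paths of Lemma 3, with $T$ a multiple of $h$. They satisfy $|g(Y(t))|\le1$ and $\|Y^{(j)}(t)\|_{L^p}\le a^{1/p}R\le1$, so Assumption 2 holds. By (5),

$$\sum_{i\ge1}b(-ih)^2\le\frac{a^2}h\int_0^\infty\min\Big\{1,\frac9{\lambda^2t^2}\Big\}dt=\frac{6a^2}{\lambda h}=\frac{6m^2}{961}.$$

With $A=2\pi^2/m^2$ from Lemma 2, the left side of (3) is at most $12\pi^2/961<1/8$. By (4), the first coordinate of $x^*(t)$ is $c\,s_\xi(t)/(2m)$. Lemma 1 gives the lower bound $ca/(4m)$, as claimed. ∎

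**Theorem 1.** Let $d\ge1$, $d_y\ge2$, $\kappa\ge1$, $h\in(0,1]$, $q\in\mathbb N$ and $p\in\mathbb N\cup\{\infty\}$. The minimax error under Assumptions 1 and 2 satisfies

$$\mathcal E\ge\rho_p/250.$$

*Proof.* Take $R=\lambda/\sqrt m$. Let $z_1,\dots,z_m$ be the complex coordinates of $y$, let $\Pi$ be the projection onto the unit disk, and set

$$g(y):=\frac1m\sum_{l=1}^m\operatorname{Re}\big[\Pi(z_l/R)^\lambda\big].$$

The map $z\mapsto z^\lambda$ is $\lambda$-Lipschitz on the disk. Hence $g$ has Lipschitz constant at most $\lambda/(R\sqrt m)=1$, and it has the form in Proposition 2 with $c=1$.

If $p=1$, take $m=1$. Otherwise take $m=\max\{1,\lfloor K/2\rfloor\}$, so that $K/4\le m\le h^{-2/5}$ and $2m\le d_y$. Choose

$$\lambda=\big\lfloor(m^{p-2}/h)^{1/(2p+1)}\big\rfloor\quad(p<\infty),\qquad\lambda=\lfloor\sqrt m\rfloor\quad(p=\infty).$$

For $p\ge2$ we have $1\le\lambda\le h^{-1/5}$, and for $p=1$ we have $1\le\lambda\le h^{-1/3}$. In both cases $m^2\lambda h\le1$. If $p=\infty$, then $R\le1$. If $p<\infty$, then

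$$aR^p=\frac1{31}\big(\lambda^{2p+1}h/m^{p-2}\big)^{1/2}\le1.$$

Thus Proposition 2 applies. Rounding $\lambda$ down and using $m\ge K/4$ each cost a factor of at most $\sqrt2$ in $\sqrt{\lambda h}$. Hence $\sqrt{\lambda h}\ge\rho_p/2$. ∎

The constant does not depend on $q$. For $p=\infty$, all data lie in $[-1,1]^{d_y}$. Theorem 1 is consistent with [6], because the higher derivatives of $x^*$ in these instances are not bounded uniformly in $h$ and $d_y$.

### 3.3 Methods That Use Only the Loss Functions

TVSGD and stochastic SHARP access $y_k$ only through the function $\ell(\cdot;y_k)$. For such methods, smooth motion does not improve on the exponent $1/3$ even when $d_y=2$.

**Proposition 3.** Let $d_y\ge2$ and

$$g(u,v,\dots):=\tfrac12\big(u+\operatorname{sign}(v)(|v|-1)_+\big).$$

For the loss $\ell_g$, consider any method that depends on the samples only through the functions $\ell_g(\cdot;y_k)$. Some $\mathcal P$ satisfying Assumption 2 with $p=\infty$ has $\limsup_ke_k\ge c_qh^{1/3}$, where $c_q>0$ depends only on $q$.

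*Proof.* Fix a smooth, compactly supported $\chi:\mathbb R\to[0,2]$ with $\chi\le1$ on $(-\infty,0]$ and $\chi(u)=1+u$ on $[0,1/2]$. Put $\tau=h^{1/3}$ and $\beta(t)=\chi((t+\tau)/S)$. Here $S\ge2$ depends only on $q$ and makes $|\beta^{(j)}|\le1$ for $1\le j\le q$. For a large multiple $T$ of $h$, take

$$Y(t)=\Big(Z,\ \sum_{j\ge1}\xi_j\beta(t-jT),\ 0,\dots,0\Big),\qquad Z\sim\mathcal N(0,1).$$

Assumption 2 holds. With $b=(\beta-1)_+$, the method sees only $2g(y_k)\sim\mathcal N(s_\xi(t_k),1)$, and the first coordinate of its target is $s_\xi(t_k)/2$.

For $t\le0$ we have $b(t)=(t+\tau)_+/S$. Therefore $\sum_{i\ge1}b(-ih)^2\le\tau^3/(3S^2h)\le1/12$. Lemma 1 with $A=1/2$ gives the bound $\tau/(4S)$. ∎

## 4 Proposed Method

We now describe a method that matches Proposition 1 and Theorem 1. Let $p<\infty$. From here on, $C$ denotes constants that depend only on $p$, $q$ and $\kappa$.

In view of Proposition 3, the method has to use the dependence of $\ell$ on $y$. We split $\nabla_x\ell(x;\cdot)$ into spatial scales and extrapolate each scale over its own time window. Fine scales change quickly and need short windows, but their small amplitude keeps the variance low.

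For a $1$-Lipschitz function $g$ on $\mathbb R^{d_y}$ and $\delta>0$, define

$$g_\delta(y):=\sup_z\inf_{z'}\Big\{g(z')+\frac{\|z'-z\|^2}{4\delta}-\frac{\|z-y\|^2}{2\delta}\Big\},\qquad \mathcal S_\delta g(y):=\mathbb E\,g_\delta\Big(y+\frac{\delta Z}{\sqrt{d_y}}\Big),$$

where $Z\sim\mathcal N(0,I_{d_y})$. The first operation is the regularization of [11].

**Lemma 4.** The function $\mathcal S_\delta g$ is smooth and $1$-Lipschitz, and

$$|\mathcal S_\delta g-g|\le2\delta,\qquad\|D^r\mathcal S_\delta g\|\le C_r\,d_y^{(r-2)_+/2}\delta^{1-r}\quad(r\ge1),$$

where $C_r$ depends only on $r$.

*Proof.* See Appendix A.2. ∎

For $n\ge p$, let $\alpha^n\in\mathbb R^n$ be the weights that predict one step ahead by least-squares fitting of a polynomial of degree less than $p$. By [6, Sections 3 and 5.1],

$$\sum_{i=1}^n\alpha_i^nP(-i)=P(0)\ \text{ if }\deg P<p,\qquad\|\alpha^n\|\le\frac C{\sqrt n},\qquad\|\alpha^n\|_1\le C.\tag{7}$$

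Given $x$, apply $\mathcal S_\delta$ to each coordinate of $g=\nabla_x\ell(x;\cdot)$, and put

$$\Delta_0:=\mathcal S_1g,\qquad\Delta_j:=\mathcal S_{2^{-j}}g-\mathcal S_{2^{1-j}}g\quad(j\ge1).$$

From equally spaced samples $y_{(1)},\dots,y_{(n)}$, listed from newest to oldest, we form

$$\hat G(x):=\sum_{j=0}^J\sum_{i=1}^{n_j}\alpha_i^{n_j}\Delta_j(y_{(i)}),\qquad n_j:=\lfloor2^{-j}n\rfloor,\quad J:=\lfloor\log_2(n/p)\rfloor.\tag{8}$$

Since $\mathcal S_\delta$ is nonexpansive in the supremum norm, $\hat G$ is jointly continuous in $x$ and the samples.

Algorithm 1 uses (8) in proximal gradient steps. Each step has its own samples, and later stages receive more of them.

> **Algorithm 1 (Multilevel gradient regression).** Set $N=\lfloor\rho^{-2}\rfloor$, $B=\lceil4\kappa\rceil$ and $M=\lceil\frac12\log_2(1/\rho)\rceil$. Output $0$ in rounds $k\le N$. In each round $k>N$:
>
> 1. Set $z\leftarrow\hat x^*_{k-N-1}$.
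> 2. For $l=M,\dots,1$ and, within each stage $l$, for $b=1,\dots,B$:
>    - set $s=2^lB$, $o=2^{l-1}(2b-1)$ and $n=\lfloor N/s\rfloor$;
>    - compute $\hat G(z)$ by (8) from $y_{(i)}=y_{k+o-is}$, $1\le i\le n$;
>    - set $z\leftarrow\operatorname{prox}_{\psi/\kappa}(z-\hat G(z)/\kappa)$.
> 3. Output $\hat x_k=z$.

The purpose of this method is to establish the statistical rate. Evaluating $g_\delta$ involves nonconvex optimization, and dimension-free smoothing is expensive in general [9].

## 5 Tracking Error Analysis

### 5.1 Error of the Predicted Gradient

We begin with standard stability estimates, which also underlie [6].

**Lemma 5.** Under Assumptions 1 and 2, the map $x\mapsto\operatorname{prox}_{\psi/\kappa}(x-G(x;t)/\kappa)$ is $(1-1/\kappa)$-Lipschitz and has the fixed point $x^*(t)$. Both $G(x;\cdot)$ and $x^*$ are $1$-Lipschitz, and $\mathbb E\|\hat x_k^*-x^*(t_k)\|\le1$.

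*Proof.* See Appendix A.3. ∎

Put $\tau:=h/\rho^2\le1$. Let $r=2$ if $p\ge2$ and $d_y\ge h^{-2/5}$, and let $r=p$ otherwise. Definition (2) gives $\rho^{2q+1}\ge h^q$ and $\rho^{2r+1}\ge d_y^{(r-2)_+/2}h^r$. Equivalently,

$$\tau^q\le\rho,\qquad d_y^{(r-2)_+/2}\tau^r\le\rho.\tag{9}$$

**Lemma 6.** Suppose that Assumptions 1 and 2 hold with $p<\infty$. Let $n\ge p$, $\eta>0$ and $n\eta\le\min\{\tau,t\}$. Let $y_{(i)}\sim\mathcal P(t-i\eta)$ be independent. Then every $x\in\mathbb R^d$ satisfies

$$\mathbb E\|\hat G(x)-G(x;t)\|\le C\,\frac{\sqrt d+\|x-x^*(t)\|}{\sqrt n}+C\sqrt d\,\rho.$$

*Proof.* We first bound the fluctuation. Assumption 2(a), $\kappa$-smoothness and Lemma 5 give

$$\|g(y_{(i)})-\mathbb Eg(y_{(i)})\|_{L^2}\le1+\kappa\|x-x^*(t-i\eta)\|\le C\big(1+\|x-x^*(t)\|\big).$$

By Lemma 4, $\|\Delta_0-g\|\le2\sqrt d$, and $\|\Delta_j\|\le6\sqrt d\,2^{-j}$ for $j\ge1$. We use independence within each level and the triangle inequality across levels. With (7) and $n_j\ge2^{-j-1}n$, this yields

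$$\|\hat G(x)-\mathbb E\hat G(x)\|_{L^2}\le\frac C{\sqrt n}\Big(\sqrt d+\|x-x^*(t)\|+\sqrt d\sum_{j\ge1}2^{-j/2}\Big).\tag{10}$$

Next we bound the bias of one coordinate, keeping the symbols $g$ and $\Delta_j$ for that coordinate. Let $\bar Y$ be the Taylor polynomial of $Y$ of degree $q-1$ at $t$, and put

$$W:=1+\sum_{l=1}^{q-1}\|Y^{(l)}(t)\|.$$

Assumption 2(b) gives $\mathbb EW^r\le q^r$ and $\mathbb E\|Y(u)-\bar Y(u)\|\le|u-t|^q$. On $[t-1,t]$, all derivatives of $\bar Y$ of positive order have norm at most $W$.

Level $j$ uses only times within $2^{-j}\tau$ of $t$, and $\Delta_j$ is $2$-Lipschitz. Therefore

$$\mathbb E\Big|\sum_i\alpha_i^{n_j}\big[\Delta_j(Y(t-i\eta))-\Delta_j(\bar Y(t-i\eta))\big]\Big|\le C(2^{-j}\tau)^q.\tag{11}$$

The $r$-th derivative of $\Delta_j\circ\bar Y$ is a sum of at most $C$ terms $D^l\Delta_j[\bar Y^{(i_1)},\dots,\bar Y^{(i_l)}]$ with $1\le l\le r$. By Lemma 4, its modulus on $[t-1,t]$ is at most $Cd_y^{(r-2)_+/2}2^{j(r-1)}W^r$.

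Since $r\le p$, the weights reproduce the Taylor polynomial of $\Delta_j\circ\bar Y$ of degree $r-1$. Using $\bar Y(t)=Y(t)$, we obtain

$$\mathbb E\Big|\sum_i\alpha_i^{n_j}\Delta_j(\bar Y(t-i\eta))-\Delta_j(Y(t))\Big|\le C2^{-j}d_y^{(r-2)_+/2}\tau^r.\tag{12}$$

By (9), the sum of (11) and (12) over $j$ is at most $C\rho$. Moreover, $\sum_{j=0}^J\Delta_j=\mathcal S_{2^{-J}}g$ differs from $g$ by at most $2^{1-J}\le4p/n$.

The bias of the whole vector is thus at most $C\sqrt d(\rho+1/n)$. Together with (10), this proves the lemma. ∎

### 5.2 Error of the Predicted Solution

**Theorem 2.** Suppose that Assumptions 1 and 2 hold with $p<\infty$. There are $C,h_0>0$, depending only on $p$, $q$ and $\kappa$, such that Algorithm 1 satisfies

$$e_k\le C\sqrt d\,\rho\qquad\text{for all }h\le h_0\text{ and }k>N.$$

*Proof.* Fix $k>N$. Step $(l,b)$ uses the samples at the lags

$$is-o=2^{l-1}(2iB-2b+1)\in[1,N].$$

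The largest power of $2$ dividing a lag determines $l$, and its residue modulo $s$ then determines $b$. Different steps therefore use disjoint samples, and none uses $y_{k-N-1}$. In particular, the samples of a step are independent of the point $z$ at which that step starts.

We have $s\le2B\rho^{-1/2}$ and $\rho\le h^{1/3}$, so $\rho^{-2}/s\ge h^{-1/2}/(2B)$. By decreasing $h_0$, we can make every $n=\lfloor\rho^{-2}/s\rfloor$ larger than any given constant. We then also have $n^{-1/2}\le\sqrt{2s}\,\rho$.

Apply Lemma 6 conditionally on $z$, with $\eta=sh$ and $t=t_{k+o}$. Its conditions hold because $n\eta\le Nh\le\min\{\tau,t\}$. By Lemma 5, replacing $t_{k+o}$ with $t_k$ changes each of $G(z;\cdot)$ and $x^*$ by at most $sh\le s\rho$.

Let $\epsilon$ and $\epsilon'$ be the values of $\mathbb E\|z-x^*(t_k)\|$ before and after the step. For small $h_0$, Lemma 5 and the nonexpansiveness of the proximal operator give

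$$\epsilon'\le\Big(1-\frac1\kappa+\frac C{\sqrt n}\Big)\epsilon+C2^l\sqrt d\,\rho\le\Big(1-\frac1{2\kappa}\Big)\epsilon+C2^l\sqrt d\,\rho.$$

Since $(1-1/(2\kappa))^B\le1/4$, stage $l$ turns an error $\epsilon$ into at most $\epsilon/4+C2^l\sqrt d\,\rho$. By Lemma 5, the initial error is at most $1+(N+1)h\le3$. As $4^{-M}\le\rho$, we conclude that

$$e_k\le3\cdot4^{-M}+C\sqrt d\,\rho\sum_{l\ge1}4^{1-l}2^l\le C\sqrt d\,\rho.\qquad∎$$

For $h>h_0$, the prediction $\hat x_k=\hat x_{k-1}^*$ has error at most $2\le C\rho$. Hence $\mathcal E\le C\sqrt d\,\rho$ for all $h\in(0,1]$.

### 5.3 Minimax Rates

**Corollary 1.** Fix $d$, $\kappa$, $p$ and $q$. Under Assumptions 1 and 2, the following hold uniformly in $h\in(0,1]$ and $d_y\ge2$.

- (a) If $p<\infty$, then $\mathcal E=\Theta(\rho)$.
- (b) If $p=\infty$, then $\mathcal E=\Omega(\rho)$, and $\mathcal E=O_\varepsilon(h^{q/(2q+1)}+h^{-\varepsilon}\rho_\infty)$ for every $\varepsilon>0$.
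- (c) If $2\le p\le\infty$, $q\ge2$ and $d_y\ge h^{-2/5}$, then $\mathcal E=\Theta(h^{2/5})$.

*Proof.* The lower bounds are Proposition 1 and Theorem 1. The upper bound in (a) is Theorem 2. Assumption 2 remains true when $p$ is replaced by a smaller integer $p'$. For (c), take $p'=2$. For (b), take $p'$ large and use

$$\rho_{p'}/\rho_\infty=(K^{5/2}h)^{-1/(4p'+2)}\le h^{-1/(4p'+2)}.\qquad∎$$

For fixed $d_y$, the exponent is $\min\{p,q\}/(2\min\{p,q\}+1)$. The case $p=1$ corresponds to the Wasserstein-1 condition of [6], and there the exponent stays at $1/3$ for every $q$.

One might try to avoid the dependence on $d_y$ by using a smoother loss. The same construction shows exactly how much this gains.

**Corollary 2.** Let $\nu\ge2$ be an integer and let $p,q\ge\nu$. Add to Assumption 1 that every coordinate of $\nabla_x\ell(x;\cdot)$ is $C^\nu$, with derivatives of orders $2,\dots,\nu$ bounded in norm by $1$. For fixed $d$, $\kappa$ and $\nu$, the minimax error over this class is $O(h^{\nu/(2\nu+1)})$ uniformly in $d_y$. It is $\Omega(h^{\nu/(2\nu+1)})$ whenever $d_y\ge2h^{-\nu/(2\nu+1)}$.

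*Proof.* For the upper bound, it suffices to treat $p=q=\nu$. Run Algorithm 1 with $\rho=h^{\nu/(2\nu+1)}$, $J=0$ and $\Delta_0=g$. With $r=\nu$, the right sides of (11) and (12) can both be replaced by $C\tau^\nu=C\rho$. The rest of the analysis is unchanged.

For the lower bound, take $R=1$, $\lambda=\lfloor h^{-1/(2\nu+1)}\rfloor$ and $m=\lambda^\nu$. Then $2m\le d_y$ and $m^2\lambda h\le1$. Fix a smooth $\chi$ supported in $[1/2,2]$ with $\chi(1)=1$, and put

$$g(y):=\frac cm\sum_{l=1}^m\chi(|z_l|)\cos(\lambda\arg z_l).$$

The summands depend on disjoint coordinates. Hence $\|Dg\|=O_\nu(c\lambda/\sqrt m)$, and $\|D^jg\|=O_\nu(c\lambda^j/m)$ for $2\le j\le\nu$. All these norms are at most $1$ for some $c\in(0,1]$ depending only on $\nu$. Proposition 2 applies, and $\sqrt{\lambda h}\ge h^{\nu/(2\nu+1)}/\sqrt2$. ∎

## 6 Conclusion

We studied whether smooth motion of the data can replace smoothness of the solution in stochastic prediction-correction. For strongly convex losses with gradients Lipschitz in the data, it can when the dimensions are fixed and $p\ge q$, provided that the method uses the raw samples. When the data dimension is unrestricted and $p,q\ge2$, the optimal exponent is $2/5$.

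Three questions remain open. We have not determined the dependence on $d$ and $\kappa$. For $p=\infty$, a factor $h^{-o(1)}$ separates our bounds in the intermediate range of $d_y$. Finally, we do not know whether a computationally efficient method attains the optimal dependence on $d_y$.

## A Omitted Proofs

### A.1 Proof of Lemma 1

We apply the two-point method [19] in each episode. Let $k_j:=jT/h$ and

$$L_j(\xi):=\mathbb E_\xi\min\big\{|\hat s_{k_j}-\xi_jb(0)|,\ 2b(0)\big\}.$$

Fix all signs except $\xi_j$. Let $\mathbb P_+$, $\mathbb P_-$ and $\mathbb P_0$ be the joint laws of the seed and the observations before round $k_j$ when $\xi_j$ is set to $1$, $-1$ and $0$, respectively.

Independence and (3) give $\mathrm{KL}(\mathbb P_\pm\|\mathbb P_0)\le1/8$. By Pinsker's inequality, each of $\mathbb P_\pm$ is within $1/4$ of $\mathbb P_0$ in total variation. Hence $\int\min\{d\mathbb P_+,d\mathbb P_-\}\ge1/2$.

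For any prediction, the two truncated losses sum to at least $2b(0)$. The average of $L_j$ over $\xi_j$ is therefore at least $b(0)/2$.

Now let the signs be independent and uniform. The $L_j$ are uniformly bounded, so the reverse Fatou lemma gives

$$\mathbb E\Big[\limsup_{j\to\infty}L_j(\xi)\Big]\ge\limsup_{j\to\infty}\mathbb E[L_j(\xi)]\ge b(0)/2.$$

Some $\xi$ attains at least this average. ∎

### A.2 Proof of Lemma 4

Put $v(z):=\inf_{z'}\{g(z')+\|z'-z\|^2/(4\delta)\}$. Infimal and supremal convolutions preserve the Lipschitz bound, so $v$ and $g_\delta$ are $1$-Lipschitz. Also $g-\delta\le v\le g$ and $v\le g_\delta\le v+\delta/2$. Gaussian averaging changes $g_\delta$ by at most $\delta\,\mathbb E\|Z\|/\sqrt{d_y}\le\delta$. This proves the approximation bound and the case $r=1$.

The function $g_\delta+\|\cdot\|^2/(2\delta)$ is a supremum of affine functions and is therefore convex. Similarly, $v-\|\cdot\|^2/(4\delta)$ is concave. In the identity

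$$g_\delta(y)-\frac{\|y\|^2}{2\delta}=\sup_z\Big\{v(z)-\frac{\|z\|^2}{4\delta}-\frac{\|z-2y\|^2}{4\delta}\Big\},$$

the expression in braces is jointly concave in $(y,z)$, so the left side is concave. Consequently, the weak second derivative of $g_\delta$ in any unit direction $u$ satisfies $|\partial_u^2g_\delta|\le1/\delta$.

Let $\varphi$ be the density of $\mathcal N(0,\delta^2I_{d_y}/d_y)$. For $r\ge2$,

$$\partial_u^r\mathcal S_\delta g=(\partial_u^2g_\delta)*\partial_u^{r-2}\varphi.$$

By rotation invariance, $\|\partial_u^{r-2}\varphi\|_{L^1}$ reduces to a one-dimensional integral. It equals $(\sqrt{d_y}/\delta)^{r-2}$ times a constant depending only on $r$. This gives the stated bound for $D^r\mathcal S_\delta g[u,\dots,u]$. Polarization gives the bound on the multilinear norm. ∎

### A.3 Proof of Lemma 5

By dominated convergence, $G(\cdot;t)$ is the gradient of the expected loss [6, Appendix A.1].

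If $\varphi$ is $1$-strongly convex and $\kappa$-smooth, then $\frac12\|\cdot\|^2-\varphi/\kappa$ is convex and $(1-1/\kappa)$-smooth. The proximal operator is nonexpansive [10]. Hence $x\mapsto\operatorname{prox}_{\psi/\kappa}(x-\nabla\varphi(x)/\kappa)$ is $(1-1/\kappa)$-Lipschitz, and its fixed point $x_\varphi$ minimizes $\varphi+\psi$. Comparing the fixed-point equations for two such functions gives

$$\|x_\varphi-x_{\tilde\varphi}\|\le\|\nabla\varphi(x_\varphi)-\nabla\tilde\varphi(x_\varphi)\|.\tag{13}$$

Assumptions 1(b) and 2(b) give

$$\|G(x;t)-G(x;t')\|\le\mathbb E\|Y(t)-Y(t')\|\le|t-t'|.$$

Applying (13) to the expected losses at $t$ and $t'$ shows that $x^*$ is $1$-Lipschitz. Applying it to the expected loss at $t_k$ and to $\ell(\cdot;y_k)$, and using Assumption 2(a), gives $\mathbb E\|\hat x_k^*-x^*(t_k)\|\le1$. ∎
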